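# Extrapolated Maxmin Q-learning: The Least Estimation Bias of a Convergent Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Maxmin Q-learning combines $N$ estimates of each of $M$ action values. Its bias formula assumes that all actions are tied, and over arbitrary action values its worst-case bias is at least a third of the noise level for every $N$. In the same uniform-noise model, we 1) show that the least worst-case bias among the targets of the Generalized Q-learning framework has order $\min\{1,\ln M/N\}$; 2) construct a convergent target with bias $O(1/(N\ln N))$ for all action values and up to $2^{N-\sqrt N}$ actions; 3) prove that this rate is optimal among convergent targets once $M\ge\ln^2N$, whereas the optimal rate for fixed $M$ is $N^{-M/(M-1)}$; and 4) characterize the convergent targets as exactly those lying between the maxmin value and the largest estimate.

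## 1 Introduction

Q-learning bootstraps from the largest of several noisy action values, and so tends to overestimate (Thrun & Schwartz, 1993). Double Q-learning (van Hasselt, 2010) selects and evaluates the action with different estimates, and tends to underestimate.

Lan et al. (2020) proposed Maxmin Q-learning to control the bias through the number of estimates. Their Theorem 1 computes its bias when errors are uniform and all actions have the same true value. Their Theorem 2 gives a sufficient condition on a target for tabular convergence. These results leave open how small the bias can be made when the action values are unknown and unequal, and which targets may be used to make it small.

Later work gives finer control of particular targets. REDQ (Chen et al., 2021) minimizes over a random subset of the estimates, and its bias is monotone in the subset size under general noise. AdaEQ (Wang et al., 2021) bounds the bias under uniform errors of different widths and adapts the subset size. Order Q-learning (Tan et al., 2024) replaces the minimum by an order statistic. Peer et al. (2021) extend the double estimator to ensembles, and Li et al. (2026) interpolate between the double and the single estimator. To our knowledge, no earlier work determines the least bias that a convergent target can guarantee for all action values.

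In statistics, estimation of the larger of two location parameters goes back to Blumenthal & Cohen (1968). Doss & Sethuraman (1989) showed that, when no unbiased estimator exists, vanishing bias forces unbounded variance. Polynomial approximation is an established tool for such nonsmooth functionals (Cai & Low, 2011).

In this paper we remove the tie assumption from Theorem 1 of Lan et al. and optimize over all convergent targets. We identify that class by replacing their sufficient condition with a necessary and sufficient one. We then show that the least bias in the class is governed by polynomial approximation of the Boolean OR function. The resulting rates are smaller in order than those of any nonexpansive target or any double estimator.

## 2 Problem Setting

Consider a finite MDP with $M\ge2$ actions per state, transition probabilities $p_{ss'}(a)$, rewards with means $r_{sa}$ and finite variances, and discount factor $\gamma$. Its optimal values are $Q^*$ and $V^*$. The agent keeps estimates $Q^1,\dots,Q^N$. At a state $s$ these form an array $X(s)=(Q^i_{sa})\in\mathbb R^{M\times N}$, with one row per action.

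A *target* is a Borel function $G:\mathbb R^{M\times N}\to\mathbb R$. Given a sampled reward $R$ and successor $S'$, Generalized Q-learning updates
$$
Q^i_{sa}(t+1)=Q^i_{sa}(t)+\alpha^i_{sa}(t)\big[R+\gamma G(X_t(S'))-Q^i_{sa}(t)\big].\tag{1}
$$
Write
$$
G_-(X)=\max_a\min_iX_{ai},\qquad G_+(X)=\max_{a,i}X_{ai}.
$$
Maxmin Q-learning uses $G_-$. For $q\in\mathbb R^M$, let $q_*=\max_aq_a$, and let $[q]$ be the array whose columns all equal $q$. We call a target

- *consistent* if $G([q])=q_*$ for all $q$;
- *nonexpansive* if it is consistent and $|G(X)-G(Y)|\le\|X-Y\|_\infty$, which is Assumption 1 of Lan et al.;
- *admissible* if $G_-\le G\le G_+$.

Theorem 3 shows that the admissible targets are exactly those for which (1) always converges.

We measure bias in the model of Lan et al. At the successor state, $X_{ai}=q_a+e_{ai}$, where $q$ holds the true action values and the errors are independent $U(-\tau,\tau)$ variables. The error of the update target is $Z=\gamma(G(X)-q_*)$. Define
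$$
b(G)=\sup_{q\in\mathbb R^M,\ \tau>0}\frac{|\mathbb E\,G(X)-q_*|}{\tau},\qquad b_{MN}=\inf_{G\text{ admissible}}b(G).
$$
Thus $|\mathbb EZ|\le\gamma\tau\, b(G)$ for all action values.

## 3 Understanding When Existing Targets Remain Biased

For equal $q_a$, Lan et al. show that the maxmin target has
$$
\mathbb EZ=\gamma\tau(1-2t_{MN}),\qquad t_{MN}=\prod_{k=1}^M\frac{k}{k+1/N}.
$$
Choosing $t_{MN}\approx1/2$ balances the minimum against the maximum. If one action leads by $2\tau$, however, only the minimum contributes, and the bias is $-\gamma\tau\frac{N-1}{N+1}$. The next result gives the limits of the existing approaches.

**Proposition 1.** *For all $M\ge2$ and $N\ge1$:*

*(i) $b(G_-)\ge1/3$.*

*(ii) The nonexpansive targets satisfy*
$$
\tfrac14\big(1-M^{-1/N}\big)\le\inf_{G\text{ nonexpansive}}b(G)\le1-(eM)^{-1/N}.
$$

*(iii) If $G$ selects an action from some columns and estimates its value without bias from the others, then $b(G)\ge1/(8N)$.*

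Both sides of (ii) have order $\min\{1,\ln M/N\}$. Its lower bound uses the fact that $\tau$ is unknown. It covers ensemble averages, order statistics, and REDQ, whose target is nonexpansive after averaging over the random subset. Part (iii) covers double estimators. The proof is in Appendix A.1.

## 4 Extrapolated Maxmin Q-learning

The pooled entries of $X$ have upper endpoint $q_*+\tau$, however many actions are tied. We estimate this endpoint by extrapolating from the largest entries. We then subtract an estimate of $\tau$ and clip the result to $[G_-,G_+]$.

For $\lambda>0$, define weights $w_k$ by
$$
F(x)=\Big(\frac{\sin\sqrt x}{\sqrt x}\Big)^4=\sum_{k\ge0}f_kx^k,\qquad w_k=k!\,f_k\lambda^k .
$$
For a list $x$ of at least $N$ numbers, sorted as $x_{(1)}\ge x_{(2)}\ge\cdots$, put
$$
\operatorname{Top}(x)=x_{(1)}-\sum_{k=1}^{N-1}w_k\,(x_{(k)}-x_{(k+1)}).
$$

> **Algorithm 1: The extrapolated maxmin target $G_\lambda$**
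>
> Input: the array $X$ at the successor state, with first row $X_1$.
>
> 1. Set $\hat\tau=\frac12\big(\operatorname{Top}(X_1)+\operatorname{Top}(-X_1)\big)$.
> 2. Set $T=\operatorname{Top}(X)-\hat\tau$, pooling all $MN$ entries.
> 3. Use $G_\lambda(X)=\max\{G_-(X),\min\{T,G_+(X)\}\}$ in update (1).

Correcting an endpoint estimate by spacings is due to Robson & Whitlock (1964). Damped alternating weights that gain a logarithmic factor come from the unseen-species problem (Efron & Thisted, 1976; Orlitsky et al., 2016).

We now state the main result. Throughout, $L=\ln N$.

**Theorem 1.** *There are absolute constants $c,C,N_0>0$ such that the following hold for $M\ge2$ and $N\ge N_0$.*

*(i) If $M\le2^N$, then*
$$
c\,2^{-M}N^{-M/(M-1)}\le b_{MN}\le C\,N^{-M/(M-1)} .
$$

*(ii) If $L^2\le M\le2^{N-\sqrt N}$, then*
$$
\frac{c}{N\ln N}\le b_{MN}\le\frac{C}{N\ln N}.
$$
*Algorithm 1 with $\lambda=L/64$ attains the upper bound. The lower bound holds for all $M\ge L^2$.*

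*(iii) If $M\le L^2$ and $\Psi=L/M+(L^2/M)^{1/3}+\ln L$, then*
$$
N^{-1}e^{-C\Psi}\le b_{MN}\le N^{-1}e^{-c\Psi}.
$$

*(iv) For every $M$, and in fact every $N\ge1$,*
$$
(1-2t_{MN})_+\le b_{MN}\le(1-2t_{MN})_++4/N .
$$
*If $M\ge2^{N+1}$, then $1-2t_{MN}\le b_{MN}\le9(1-2t_{MN})$.*

The targets in the upper bounds use neither $q$ nor $\tau$, while the lower bounds hold even if $\tau$ is known. For two actions the optimal rate is $N^{-2}$. Part (iv) shows that the formula of Lan et al. is a lower bound for every convergent target, and that it gives the optimal order once $M\ge2^{N+1}$.

Algorithm 1 also has small variance, and it does not need uniform or identically distributed errors.

**Theorem 2.** *Let $\kappa\ge1$. Suppose the errors are independent, symmetric and supported on $[-\tau,\tau]$, with densities between $1/(2\kappa\tau)$ and $\kappa/(2\tau)$ there. Let $N\ge2$, $M\le2^{N-\sqrt N}$, $0<\epsilon\le1/2$ and $\lambda=\epsilon L/32$. Then, for every $q$, the target $G_\lambda$ satisfies*
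$$
|\mathbb EZ|\le\frac{C_\kappa\gamma\tau}{\epsilon N\ln N},\qquad \mathbb EZ^2\le\frac{C_\kappa\gamma^2\tau^2}{N^{2-\epsilon}},
$$
*where $C_\kappa$ depends only on $\kappa$.*

To compare methods on equal data, Lan et al. divide $n$ samples of variance $\sigma^2$ among the estimates and set $\tau^2=3\sigma^2N/n$. Substituting this into Theorem 2 with $\epsilon=1/2$ gives the following.

**Corollary 1.** *Under that convention, for $M\le 2^{N-\sqrt N}$ and all action values,*
$$
|\mathbb EZ|\le\frac{C}{\sqrt N\ln N}\cdot\frac{\gamma\sigma}{\sqrt n},\qquad \operatorname{Var}Z\le\frac C{\sqrt N}\cdot\frac{\gamma^2\sigma^2}{n}.
$$

Under the same convention, Q-learning has worst-case bias at least $\gamma\sigma/\sqrt{3n}$ and worst-case variance at least $\gamma^2\sigma^2/n$. Both ratios therefore tend to zero as $N$ grows. The convention treats sample means as uniformly distributed, so the corollary makes no claim about Gaussian errors.

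## 5 Convergence Analysis of Generalized Q-learning

We use the step-size conditions of Lan et al., which allow any order of updates.

**Assumption 1.** The step-sizes $\alpha^i_{sa}(t)\in[0,1]$ are determined by the history $\mathcal F_t$. Given $\mathcal F_t$, each sample $(R,S')$ follows the law of the MDP. Almost surely, each entry has $\sum_t\alpha^i_{sa}(t)=\infty$, and $\sum_t\alpha^i_{sa}(t)^2$ is at most a deterministic constant.

For arrays $X,Y$, let $\operatorname{wd}(X,Y)$ be the maximum over $a$ of the range of the entries of rows $X_a$ and $Y_a$ taken together. Let $\Lambda(G)\le\infty$ be the least constant such that
$$
|G(X)-G(Y)|\le\Lambda(G)\operatorname{wd}(X,Y)\quad\text{for all }X,Y.
$$

**Theorem 3.**

*(i) A target $G$ is admissible if and only if (1) converges to $Q^*$ almost surely for every finite MDP with $M$ actions per state, every $\gamma<1$, every initialization, and all step-sizes satisfying Assumption 1.*

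*(ii) Admissible targets also converge for $\gamma=1$, provided all policies are proper and the reward-free absorbing state is initialized at zero.*

*(iii) Let $G$ be consistent. If $\gamma\Lambda(G)<1$, then (1) converges to $Q^*$ almost surely under Assumption 1. If $G$ is positively homogeneous, $\gamma<1$ and $\gamma\Lambda(G)>1$, then convergence fails in some deterministic MDP, with deterministic step-sizes satisfying Assumption 1.*

*All the convergence statements remain true when the array has $NK$ columns, holding the last $K$ values of each estimate.*

Nonexpansive targets are admissible (Lemma 1), so this contains Theorem 2 of Lan et al. It also shows that Algorithm 1 converges. Sufficiency in (i) can alternatively be deduced from Tsitsiklis (1994), so the main content is necessity and the threshold in (iii). The converse is in the spirit of Chazan & Miranker (1969) for linear asynchronous iterations.

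As an example, take $G(X)=\max_a\{\operatorname{mean}(X_a)-\zeta\operatorname{sd}(X_a)\}$, with $\zeta\ge0$, $N\ge2$, and the variance normalized by $N$. The row function is concave, so its minimum on $[0,1]^N$ is at a vertex, and its maximum there is $1$. Rescaling rows bounds $\Lambda(G)$ by this oscillation, and arrays with identical rows attain the bound. Hence
$$
\Lambda(G)=1+\frac1N\max_{0\le j\le N}\big(\zeta\sqrt{j(N-j)}-j\big).
$$
This pessimistic target therefore always converges if and only if $\zeta\le1/\sqrt{N-1}$.

## 6 Conclusion

The maxmin value is the smallest target that converges under arbitrary update schedules, and every target between it and the largest estimate converges too. Using this whole class lowers the worst-case bias from order $\ln M/N$ to $1/(N\ln N)$, and to $N^{-M/(M-1)}$ for fixed $M$.

Our bounds match up to constants for fixed $M$, for $\ln^2N\le M\le2^{N-\sqrt N}$, and for $M\ge2^{N+1}$. For growing $M$ below $\ln^2N$ they match up to the constant multiplying $\Psi$. For $2^{N-\sqrt N}<M<2^{N+1}$ a factor of order $\ln N$ remains. Like the theorem they improve, the bias results concern one update with independent bounded errors. They are rates for large $N$, and we have not tested the new target empirically.

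## Appendix A: The Proofs of the Bias Bounds

Every target we construct commutes with positive affine changes of scale. We therefore take $2\tau=1$, so that a bias of size $x$ contributes $2x$ to $b(G)$. Every admissible target then satisfies $|G(X)-q_*|\le1/2$ almost surely. Put $\theta_a=q_a+\frac12$ and $\theta=q_*+\frac12$. The constants $c,C$ may change from line to line.

### A.1 Preliminaries and the Proof of Proposition 1

**Lemma 1.** *(i) Nonexpansive targets are admissible.*

*(ii) The variable $J=\max_a\min_ie_{ai}$ has mean $\frac12-t_{MN}$ and standard deviation at most $2/N$. Moreover, $(eM)^{-1/N}\le t_{MN}\le M^{-1/N}$.*

**Proof.** (i) Let $h$ be the largest row range of $X$. The vectors $q_a=\max_iX_{ai}-h$ and $q'_a=\min_iX_{ai}+h$ give arrays $[q],[q']$ within distance $h$ of $X$. Hence $G_-(X)=q'_*-h\le G(X)\le q_*+h=G_+(X)$.

(ii) The variable $\frac12-J$ is distributed as $W^{1/N}$, where $W$ is the minimum of $M$ independent $U(0,1)$ variables. A beta integral gives $\mathbb EW^{1/N}=t_{MN}$.

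Next, $-\ln W$ is the maximum of $M$ standard exponentials. Its mean is $\sum_{k\le M}1/k\le\ln(eM)$, and its variance is $\sum_{k\le M}1/k^2<2$. The map $x\mapsto e^{-x/N}$ is $1/N$-Lipschitz on $[0,\infty)$, which bounds the standard deviation of $J$. Jensen's inequality gives $e^{\mathbb E\ln W/N}\le t_{MN}\le(\mathbb EW)^{1/N}$, and $\mathbb EW=1/(M+1)$. ∎

**Proof of Proposition 1.** (i) For $N=1$, ties give $b(G_-)\ge\frac{M-1}{M+1}$. For $N\ge2$, an action leading by $2\tau$ gives $b(G_-)\ge\frac{N-1}{N+1}$.

(ii) The largest row midrange is a nonexpansive target. Its bias is nonnegative, because each midrange is unbiased. Its error is at most $\frac12(\frac12+J)$. Thus its $b$ is at most $1-t_{MN}$, which proves the upper bound.

For the lower bound, let $G$ be nonexpansive and put $b=b(G)$. The function $h\mapsto G(X+h)-h$ is nonincreasing and lies in $[G_-(X),G_+(X)]$. Its limit $\tilde G(X)$ as $h\to\infty$ is nonexpansive and commutes with adding constants. Bounded convergence gives $b(\tilde G)\le b$.

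As in Crandall & Tartar (1980), $\tilde G$ is monotone. Indeed, if $X\le Y$ and $h=\|Y-X\|_\infty$, then $\|X+h-Y\|_\infty\le h$, so $\tilde G(X)+h\le\tilde G(Y)+h$.

Let $g_a(X_a)$ be the limit of $\tilde G(X)$ as all entries outside row $a$ tend to $-\infty$. Then $\tilde G(X)\ge g_a(X_a)$. Sending the other true values to $-\infty$ shows that $\mathbb Eg_a(X_a)\ge q_a-b\tau'$ at every noise level $\tau'$.

Now take $q=0$, $\tau=\frac12$ and $s=1-M^{-1/N}$. Call a row *high* if all its entries exceed $s-\frac12$. This has probability $1/M$. Conditionally on being high, a row is a uniform sample with centre $s/2$ and noise level at most $\frac12$.

Let $A$ be the first high row among $1,\dots,M-1$, or $A=M$ if there is none. Then $\Pr(A<M)=1-(1-1/M)^{M-1}\ge\frac12$. Independence of the rows gives
$$
\frac b2\ge\mathbb E\tilde G(X)\ge\mathbb Eg_A(X_A)\ge\frac s2\Pr(A<M)-\frac b2 .
$$
Hence $b\ge s/4$.

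(iii) Let $\delta=1/(4N)$, and compare $q=(\delta,0,\dots,0)$ with $q=(0,\delta,0,\dots,0)$. The two laws of $X$ have total variation distance at most $2N\delta=\frac12$. Under one of them, the selected action is suboptimal with probability at least $\frac14$. The bias is then at most $-\delta/4$, so $b(G)\ge\delta/2$. ∎

### A.2 Proof of Theorem 2

Put $B=e^{16\lambda}=N^{\epsilon/2}\le N^{1/4}$.

**Lemma 2.** *Let $x$ be a list of independent variables, all at most $\theta$ and with densities at most $\kappa$. Suppose at least $N$ of them are supported on $[\theta-1,\theta]$ with density at least $1/\kappa$ there. Then, for every $p\ge1$,*
$$
|\mathbb E\operatorname{Top}(x)-\theta|\le\frac{2\kappa}{\lambda N}+\frac{48\kappa^2B}{N^{3/2}}+B2^{-N},\qquad\|\operatorname{Top}(x)-\theta\|_{L^p}\le\frac{2p\kappa B}N .
$$

**Proof.** We have $F(y)=\mathbb E\cos(\sqrt y\,U)$, where $U$ is a sum of four independent $U(-1,1)$ variables. Thus $|f_k|\le16^k/(2k)!$. Since $(2k)!\ge2^k(k!)^2$,
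$$
|w_k|\le(8\lambda)^k/k!\le B2^{-k}.\tag{2}
$$
Let $\nu_u$ count the entries above $\theta-u$. Since $w_0=1$ and $x_{(N)}\ge\theta-1$,
$$
\theta-\operatorname{Top}(x)=\int_0^1w_{\nu_u}\mathbf 1\{\nu_u<N\}\,du.\tag{3}
$$

Fix $u\in[0,1]$. The count $\nu_u$ is a sum of independent Bernoulli variables with means $p_j\le\kappa u$ and total mean $\mu\ge Nu/\kappa$. Consequently
$$
\sum_jp_j^2\le\kappa^2\mu^2/N,\qquad\mathbb E2^{-\nu_u}=\prod_j(1-p_j/2)\le e^{-\mu/2}.
$$
Let $\Pi$ be Poisson with mean $\mu$. By the choice of the weights,
$$
0\le\mathbb Ew_\Pi=e^{-\mu}F(\lambda\mu)\le\min\{1,(\lambda\mu)^{-2}\}.
$$
Le Cam's (1960) inequality states that $\sum_k|\Pr(\nu_u=k)-\Pr(\Pi=k)|\le2\sum_jp_j^2$. Also, by (2), both $|\mathbb Ew_{\nu_u}|$ and $|\mathbb Ew_\Pi|$ are at most $Be^{-\mu/2}$. Bounding a minimum by a geometric mean,
$$
|\mathbb Ew_{\nu_u}-\mathbb Ew_\Pi|\le2B\min\Big\{\frac{\kappa^2\mu^2}N,e^{-\mu/2}\Big\}\le\frac{2\kappa B}{\sqrt N}\mu e^{-\mu/4}\le\frac{6\kappa B}{\sqrt N}e^{-\mu/8}.
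$$
Removing the indicator in (3) costs at most $B2^{-N}$. Substituting $\mu\ge Nu/\kappa$ and integrating over $u$ gives the first claim.

For the second claim, (2), (3) and Minkowski's inequality give the bound
$$
B\int_0^1(\mathbb E2^{-\nu_u})^{1/p}du\le B\int_0^\infty e^{-Nu/(2p\kappa)}du=\frac{2p\kappa B}{N}.\qquad∎
$$

**Proof of Theorem 2.** Apply Lemma 2 to $X$, $X_1$ and $-X_1$. Their endpoints are $q_*+\frac12$, $q_1+\frac12$ and $-q_1+\frac12$. For $D=T-q_*$ we obtain
$$
|\mathbb ED|\le C_\kappa/(\epsilon NL),\qquad\|D\|_{L^p}\le4p\kappa B/N .
$$

It remains to control the clipping. Let $\eta=1/(4\kappa\sqrt N)$. By symmetry and the density bound,
$$
\Pr(G_->q_*-\eta)+\Pr(G_+<q_*+\eta)\le(M+1)\big(\tfrac12+\kappa\eta\big)^N\le2e^{-(\ln2-1/2)\sqrt N}.
$$
Markov's inequality with $p=16$ gives $\Pr(|D|>\eta)\le C_\kappa N^{-4}$. Outside these three events $G_\lambda=T$, so $\Pr(G_\lambda\ne T)\le C_\kappa N^{-4}$.

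Since $|G_\lambda-T|\le\frac12+|D|$, Cauchy–Schwarz gives $\mathbb E|G_\lambda-T|\le C_\kappa N^{-2}$. This proves the bias bound. Finally,
$$
\mathbb E(G_\lambda-q_*)^2\le\mathbb ED^2+\tfrac14\Pr(G_\lambda\neq T)\le C_\kappa N^{\epsilon-2}.\qquad∎
$$

### A.3 Key Lemmas for Theorem 1

Let $\mathcal E_d(m)\le\frac12$ be the least uniform error on $\{0,1\}^m$ with which a real polynomial of degree at most $d$ approximates $\mathrm{OR}(x)=\max_ax_a$. We use two facts.

First, $\mathcal E_m(m)=0$ and $\mathcal E_{m-1}(m)\ge2^{-m}$. The second statement holds because $\sum_x(-1)^{|x|}p(x)$ vanishes when $\deg p<m$, whereas it equals $-1$ for OR.

Second, for real $2\le k\le m$, let $d(m,k)$ be the least $d$ with $\mathcal E_d(m)\le2^{-k}$. There are absolute constants $c_0,C_0>0$ such that
$$
c_0\sqrt{mk}\le d(m,k)\le C_0\sqrt{mk}\tag{4}
$$
(Buhrman et al., 1999; see also de Wolf, 2008, Theorem 1).

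**Lemma 3.** *For integers $2\le d\le m\le M$,*
$$
b_{MN}\ge d\Big(\frac{\mathcal E_{d-1}(m)}{12mN}\Big)^{d/(d-1)}.
$$

**Proof.** Put $\mathcal E=\mathcal E_{d-1}(m)$, $\rho=(\mathcal E/(12mN))^{1/(d-1)}\le1$ and $\delta=d\rho/(12mN)$. Then $\delta\le\frac1{12}$ and $\delta\mathcal E=d\rho^d$.

For $x\in\{0,1\}^m$, take $q_a=\delta x_a$ for $a\le m$ and $q_a=0$ otherwise, so that $q_*=\delta\,\mathrm{OR}(x)$. Let $P_0,P_1$ be the laws of a row with true value $0$ and $\delta$. The signed measure $\Delta=P_1-P_0$ has total variation norm at most $2N\delta$, and row $a\le m$ has law $P_0+x_a\Delta$.

An admissible $G$ satisfies $|G|\le1$ on all these supports. Expanding the product measure therefore gives
$$
\mathbb E_xG=\sum_{S\subseteq\{1,\dots,m\}}c_S\prod_{a\in S}x_a,\qquad|c_S|\le(2N\delta)^{|S|}.
$$
The terms of degree at least $d$ contribute at most
$$
\sum_{k\ge d}\binom mk(2N\delta)^k\le\sum_{k\ge d}\Big(\frac{2emN\delta}d\Big)^k\le2(\rho/2)^d\le\frac{\delta\mathcal E}2 .
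$$
The remaining polynomial has degree less than $d$ and approximates $\delta\,\mathrm{OR}$ within $b(G)/2+\delta\mathcal E/2$. That error is at least $\delta\mathcal E$. Hence $b(G)\ge\delta\mathcal E=d\rho^d$. ∎

**Lemma 4.** *Let $N$ be larger than an absolute constant, $1\le d\le M\le N$ and $1/N\le\delta\le1$. If $32M\delta(28/\delta)^d\le N$, then*
$$
b_{MN}\le C(\delta+\mathcal E_d(M))/N.
$$

**Proof.** *The target.* Take a best multilinear approximation to OR of degree at most $d$, and subtract its value at $0$. The result $P$ satisfies $P(0)=0$, and $|P-1|\le2\mathcal E_d(M)$ at all other vertices. By multilinearity, $0\le P\le2$ on $[0,1]^M$, and $|P-1|\le2\mathcal E_d(M)$ at every point of the cube with a coordinate equal to $1$.

Use the first $\lfloor N/2\rfloor$ columns as a pilot sample. Let $y_0$ be its largest entry, $S$ the range of its first row, and $\omega=\delta S/N$. Let $Y_a$ and $R_a$ be the maximum and the range of row $a$ in the remaining $n=\lceil N/2\rceil$ columns. With $h(u)=\min\{1,u_+\}$, define
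$$
\hat x_a(y)=h\Big(\frac{Y_a-y}\omega\Big)+\frac{R_a}{(n-1)\omega}\mathbf 1\{0<Y_a-y<\omega\},
$$
$$
\hat\theta=y_0+\int_{y_0}^\infty P(\hat x(y))\,dy,\qquad\hat\tau=\frac{n+1}{2(n-1)}R_1 .
$$
Let $G$ be $T=\hat\theta-\hat\tau$ clipped to $[G_-,G_+]$. If $S=0$, put $G=G_-$.

Call the pilot *good* if $S\ge\frac12$ and $\theta-y_0\le\frac1{32}$. This fails with probability at most $Ce^{-cN}$. In the next two steps we condition on a good pilot.

*The mean of $T$.* We have $\mathbb E\hat\tau=\frac12$. For Lipschitz $\phi$ we use the classical identity (Tate, 1959)
$$
\mathbb E\Big[\phi(Y_a)+\frac{R_a}{n-1}\phi'(Y_a)\Big]=\phi(\theta_a).
$$
To verify it, condition on the minimum $z$ of the $n$ entries. Then $Y_a$ has density $(n-1)(u-z)^{n-2}/(\theta_a-z)^{n-1}$ on $[z,\theta_a]$, and the integrand is the derivative of $(u-z)^{n-1}\phi(u)/(\theta_a-z)^{n-1}$.

Thus $\mathbb E\hat x_a(y)=x_a(y):=h((\theta_a-y)/\omega)$. The rows are independent and $P$ is multilinear, so $\mathbb EP(\hat x(y))=P(x(y))$. For $y\ge\theta$, both $x(y)$ and $\hat x(y)$ vanish. For $y\le\theta-\omega$, some coordinate of $x(y)$ equals $1$. Therefore
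$$
|\mathbb E[T\mid\text{pilot}]-q_*|\le\omega+2\mathcal E_d(M)(\theta-y_0).\tag{5}
$$

*The size of $T$.* Since $n-1\ge N/3$, we have $0\le\hat x_a\le A:=7/\delta$. The polynomial $u\mapsto P(u\hat x/A)$ has degree at most $d$ and is bounded by $2$ on $[0,1]$. Chebyshev's growth bound for polynomials gives $|P(\hat x)|\le2(4A)^d$.

The $M$ windows $(Y_a-\omega,Y_a)$ thus contribute at most $2M\omega(28/\delta)^d\le\frac1{16}$ in absolute value to the integral. Elsewhere $\hat x$ is a vertex of the cube, and the contribution lies in $[0,\frac1{16}]$. Hence $|\hat\theta-\theta|\le\frac18$. Since $0\le\hat\tau\le1$, also $|T-q_*|\le1$.

*Clipping.* Except with probability $Ce^{-cN}$, we have $|\hat\tau-\frac12|\le\frac18$. Except with probability $(N+1)(3/4)^N$, we have $G_-\le q_*-\frac14$ and $G_+\ge q_*+\frac14$. When these hold and the pilot is good, $G=T$. Bad pilots and clipping therefore contribute at most $Ce^{-cN}\le C'\delta/N$ to the bias.

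Finally, average (5) over good pilots, using $\omega\le\delta/N$ and $\mathbb E(\theta-y_0)\le2/N$. ∎

### A.4 Proof of Theorem 1

**Part (iv).** At tied values, $G\ge G_-$ gives $b(G)\ge1-2t_{MN}$.

For the upper bound, let $R$ be the range of the first row, and take the admissible target $G=\max\{G_-,G_+-R/2\}$. We have $\mathbb E(1-R)/2=1/(N+1)\ge\mathbb E(\theta-G_+)$, so its bias is nonnegative. Also $G-q_*\le J_++(1-R)/2$. By Lemma 1,
$$
\mathbb EJ_+\le(\mathbb EJ)_++\tfrac12\mathbb E|J-\mathbb EJ|\le(\tfrac12-t_{MN})_++1/N.
$$
Hence $b(G)\le(1-2t_{MN})_++4/N$.

If $M\ge2^{N+1}$, Lemma 1 gives $1-2t_{MN}\ge1-2^{-1/N}\ge1/(2N)$, which proves the last claim. If $M\le2^{N+1}$, it gives $1-2t_{MN}\le1-(2e)^{-1/N}\le2/N$, so
$$
b_{MN}\le6/N.\tag{6}
$$

**Part (i).** Lemma 3 with $d=m=M$ gives
$$
b_{MN}\ge\frac{2^{-M}}{12}(12M2^M)^{-1/(M-1)}N^{-M/(M-1)}\ge c\,2^{-M}N^{-M/(M-1)}.
$$
For the upper bound, put $\delta=(32M\cdot28^M/N)^{1/(M-1)}$, so that $1/N\le\delta\le CN^{-1/(M-1)}$. If $M\le N$ and $\delta\le1$, apply Lemma 4 with $d=M$. Otherwise $N^{-1/(M-1)}\ge c$, and (6) suffices.

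**Part (ii).** The upper bound is Theorem 2 with $\kappa=1$ and $\epsilon=\frac12$. For the lower bound, take $m=\lfloor L^2\rfloor$ and $d=d(m,2)$. For large $N$, (4) gives $d\ge c_0L\ge2$. Since $\mathcal E_{d-1}(m)>\frac14$, Lemma 3 gives
$$
b_{MN}\ge\frac d{48mN}(48mN)^{-1/(d-1)}\ge\frac c{NL}.
$$

**Part (iii).** Put $\Phi=\ln(1/(Nb_{MN}))$ and $H=(L^2/M)^{1/3}\ge1$. We must show $c\Psi\le\Phi\le C\Psi$.

If $M\le\sqrt L$, part (i) gives $\Phi\le C+M+2L/M\le C\Psi$. If $M>\sqrt L$, then $H\le\sqrt L\le M$. Take $k=\max\{2,H\}$ and $d=d(M,k)$. By (4), $d\ge c_0L/H\ge2$ for large $N$. Lemma 3 then gives
$$
\Phi\le2\ln(12M2^k)+L/(d-1)\le C\Psi .
$$

In the other direction, part (i) gives $\Phi\ge L/M-C$, and Theorem 2 gives $\Phi\ge\ln L-C$. We claim also that $\Phi\ge cH-C$. For $M\le\sqrt L$ this follows from $H\le L/M$.

For $M>\sqrt L$, set $k=c_1H$, where $c_1\in(0,1]$ satisfies $3C_0c_1^{3/2}\le\frac12$. If $k<2$, the claim follows from (6). Otherwise take $\delta=2^{-k}\ge1/N$ and $d=d(M,k)$. By (4),
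$$
d\ln(28/\delta)\le3C_0\sqrt M\,k^{3/2}\le L/2 .
$$
For large $N$ we also have $32M\le\sqrt N$. Lemma 4 applies and gives $b_{MN}\le C2^{-k}/N$, which proves the claim.

Averaging the three lower bounds gives $\Phi\ge c\Psi-C$. Since $\Psi\ge\ln L$, the additive constant is absorbed when $N_0$ is large enough. ∎

## Appendix B: The Proof of the Convergence Criterion

### B.1 Key Lemmas

The first lemma shows that the interval swept out by the targets contracts. When $\gamma=1$, the entries of the absorbing state stay at zero, and we omit that state from all sums and maxima.

**Lemma 5.** *Let $G$ be consistent on arrays with $NK$ columns, and put $\Lambda=\Lambda(G)$. Suppose there are weights $v_s\ge1$ and a number $\beta$ with $\beta\Lambda<1$ such that $\gamma\sum_{s'}p_{ss'}(a)v_{s'}\le\beta v_s$ for all $s,a$. Then, under Assumption 1, (1) converges to $Q^*$ almost surely.*

**Proof.** Put $V_t(s)=G(X_t(s))$ and
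$$
\Gamma_t=1+\max_{u\le t,\,s}|V_u(s)-V^*_s|/v_s .
$$

*Noise.* Fix an entry $(s,a,i)$ and suppress its indices. Write its sampled update target as $m_t+\xi_t$, where $m_t=r_{sa}+\gamma\sum_{s'}p_{ss'}(a)V_t(s')$. Then $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\xi_t^2\mid\mathcal F_t]\le C\Gamma_t^2$, with $C$ depending on the MDP.

The martingale $\sum_t\alpha_t\xi_t/\Gamma_t$ is bounded in $L^2$, so it converges almost surely. Hence
$$
\eta(t_0):=\max_{s,a,i}\ \sup_{t_0\le u\le u'}\Big|\sum_{t=u}^{u'}\alpha_t\xi_t/\Gamma_t\Big|\longrightarrow0\quad\text{as }t_0\to\infty.
$$
Fix a sample path on which this limit and the step-size conditions hold. With $\pi_{u,t}=\prod_{k=u}^{t-1}(1-\alpha_k)$,
$$
Q(t)=\pi_{t_0,t}Q(t_0)+\sum_{u=t_0}^{t-1}\alpha_u\pi_{u+1,t}(m_u+\xi_u).\tag{7}
$$
The coefficients $\Gamma_u\pi_{u+1,t}$ are nonnegative and nondecreasing in $u$. Summation by parts therefore bounds the noise term in (7) by $\eta(t_0)\Gamma_t$ in absolute value.

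*Boundedness.* For $\bar t\ge t_0$, let $I_s$ be the smallest closed interval containing $V_s^*$ and all $V_t(s)$ with $t_0\le t\le\bar t$. Put $D=D(t_0,\bar t)=\max_s|I_s|/v_s$.

The interval $I_{sa}=r_{sa}+\gamma\sum_{s'}p_{ss'}(a)I_{s'}$ has length at most $\beta v_sD$. It contains $Q^*_{sa}$ and every $m_t$ in this time range. The weights in (7) sum to one, so
$$
\operatorname{dist}(Q^i_{sa}(t),I_{sa})\le\pi_{t_0,t}E_0+\eta(t_0)\Gamma_{\bar t}\qquad(t_0\le t\le\bar t),\tag{8}
$$
where $E_0$ is the largest error of any entry up to time $t_0$. Entries from before $t_0$ are within $E_0$ of $I_{sa}$.

Apply the definition of $\Lambda$ to any two of the arrays $[Q^*_s]$ and $X_t(s)$, $t_0\le t\le\bar t$. Since $G([Q^*_s])=V^*_s$, we get
$$
D\le\Lambda\big(\beta D+2E_0+2\eta(t_0)\Gamma_{\bar t}\big).
$$
Also $\Gamma_{\bar t}\le\Gamma_{t_0}+D$. Choose $t_0$ so that $2\Lambda\eta(t_0)\le(1-\beta\Lambda)/2$. The two inequalities then bound $\Gamma_{\bar t}$ uniformly in $\bar t$. Thus $\Gamma_\infty<\infty$.

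*Convergence.* We may now use (8) with $\bar t=\infty$ and any $t_0$. Since $\pi_{t_0,t}\to0$, the same argument applied to arrays at times $t\ge t_1$ gives
$$
D_\infty:=\lim_{t_1\to\infty}D(t_1,\infty)\le\Lambda\big(\beta D(t_0,\infty)+2\eta(t_0)\Gamma_\infty\big).
$$
Letting $t_0\to\infty$ gives $D_\infty\le\beta\Lambda D_\infty$, so $D_\infty=0$. By (8),
$$
\limsup_t|Q^i_{sa}(t)-Q^*_{sa}|\le\beta v_sD(t_0,\infty)+\eta(t_0)\Gamma_\infty ,
$$
and the right side tends to zero as $t_0\to\infty$. ∎

The second lemma turns an expansion of intervals into a permanent oscillation. Here $K=1$.

**Lemma 6.** *Let $0<\gamma<1$, and let $(X^j,Y^j)$, $0\le j\le m$, be pairs of arrays. Suppose that $X^0>Y^0$ in every entry and that*
$$
\gamma\big(G(X^{j-1})-G(Y^{j-1})\big)>\operatorname{wd}(X^j,Y^j)\qquad(0\le j\le m),
$$
*with indices taken modulo $m+1$. Then (1) fails to converge in a deterministic MDP with $3(m+1)$ states, for some initialization and some deterministic step-sizes satisfying Assumption 1.*

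**Proof.** The states are $(k,j)$ with $k\in\mathbb Z/3\mathbb Z$ and $0\le j\le m$. Every action leads from $(k,j)$ to $(k,j-1)$ if $j\ge1$, and from $(k,0)$ to $(k+1,m)$. By hypothesis, we can choose rewards $r_{ja}$ so that all entries in row $a$ of $X^j$ and $Y^j$ lie strictly between
$$
\ell_{ja}=r_{ja}+\gamma G(Y^{j-1})\quad\text{and}\quad u_{ja}=r_{ja}+\gamma G(X^{j-1}).
$$

While its successor state is not updated, an entry has a constant update target $y$. A *move* takes the entry from its value $x$ to a chosen $x'$ strictly between $x$ and $y$. Put $\rho=(y-x')/(y-x)\in(0,1)$. We perform the $n$th move by $n^2$ steps of size $1-\rho^{1/n^2}$, with all other step-sizes zero. These steps sum to at least $1-\rho$, and their squares sum to at most $(\ln\rho)^2/n^2$.

Call block $k$ *high* if every $(k,j)$ holds $X^j$, and *low* if every $(k,j)$ holds $Y^j$. If block $k$ is low and block $k+1$ is high, we make block $k$ high in two passes.

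1. For $j=m,\dots,1$, move the entries of each row $a$ of $(k,j)$ down to a fixed level above $\ell_{ja}$ and below all entries in row $a$ of $X^j$ and $Y^j$. This is possible because the successor still holds $Y^{j-1}$.
2. For $j=0,\dots,m$, move the entries of $(k,j)$ up to $X^j$. The successor now holds $X^{j-1}$, so the update target is $u_{ja}$. At $j=0$ we use $X^0>Y^0$.

The mirror procedure makes a high block low when the next block is low.

Start with blocks $1,2,3$ high, low, low, and switch blocks in the order $3,1,2,3,1,2$. Each switch is allowed, and together they restore the initial configuration. Repeat this cycle forever.

Every entry moves in every cycle, and only finitely many ratios $\rho$ occur, so Assumption 1 holds. The state $(1,0)$ holds each of $X^0$ and $Y^0$ infinitely often, so the iterates do not converge. ∎

### B.2 Proof of Theorem 3

**Convergence.** An admissible target is consistent. Moreover,
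$$
G(X)-G(Y)\le G_+(X)-G_-(Y)\le\operatorname{wd}(X,Y),
$$
so $\Lambda(G)\le1$.

Lemma 5 with $v_s=1$ and $\beta=\gamma$ proves the convergence claims in (i) and (iii). When $\gamma=1$ and all policies are proper, there are positive weights and $\beta<1$ with $\sum_{s'}p_{ss'}(a)v_{s'}\le\beta v_s$ on the non-absorbing states (Bertsekas & Tsitsiklis, 1996, Proposition 2.2). After rescaling the weights, Lemma 5 proves (ii). These arguments hold for every $K$.

**Necessity in (i).** Suppose that $G$ always converges. We first derive an approximate form of consistency.

Fix $q$. Take the one-state MDP with $\gamma=\frac12$ and $r_a=q_a-q_*/2$, whose optimal action values are $q$. With all step-sizes equal to $1/(t+1)$,
$$
Q^i_a(t+1)-Q^i_a(t)=\frac1{t+1}\Big[\frac{G(X_t)-q_*}2-(Q^i_a(t)-q_a)\Big].
$$
Since $X_t\to[q]$ and the step-sizes have infinite sum, $\liminf_tG(X_t)\le q_*\le\limsup_tG(X_t)$. So for every $\delta>0$, there is an array within $\delta$ of $[q]$ with $G<q_*+\delta$, and also one with $G>q_*-\delta$.

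Suppose $g=G(X)-G_+(X)>0$ for some $X$. Put $h=\min_{a,i}X_{ai}-1$, and take $0<\delta<\min\{1,g/2\}$. Choose $Y$ within $\delta$ of the constant array $h$, with $G(Y)<h+\delta$. Then $X>Y$ entrywise, and
$$
\operatorname{wd}(X,Y)\le G_+(X)-h+\delta<G(X)-G(Y).
$$

Suppose instead $g=G_-(Y)-G(Y)>0$ for some $Y$, and choose $\delta$ in the same way. Let $h$ be one more than the largest row range of $Y$, and put $q_a=\min_iY_{ai}+h$. Choose $X$ within $\delta$ of $[q]$, with $G(X)>G_-(Y)+h-\delta$. Again $X>Y$ entrywise, and
$$
\operatorname{wd}(X,Y)\le h+\delta<G(X)-G(Y).
$$

In either case, Lemma 6 with $m=0$ and $\gamma$ close to $1$ contradicts convergence. Hence $G$ is admissible.

**Failure in (iii).** Since $\gamma\Lambda(G)>1$, there are arrays $X,Y$ for which $g=G(X)-G(Y)$ and $w=\operatorname{wd}(X,Y)$ satisfy $\gamma g>w>0$. Choose $z$ with $1<z<\gamma g/w$, then $h$ with $\gamma h>zw$, and then $m\ge1$ with $\gamma z^mg>h$.

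Let $X^0$ and $Y^0$ be the constant arrays $h$ and $0$, and put $(X^j,Y^j)=(z^jX,z^jY)$ for $1\le j\le m$. By consistency and homogeneity, the inequalities required in Lemma 6 are $\gamma z^mg>h$ for $j=0$, $\gamma h>zw$ for $j=1$, and $\gamma z^{j-1}g>z^jw$ for $j\ge2$. All of them hold, so convergence fails. ∎
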